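# A Short Proof of the Tighter Bound for Sparse Variational Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational Gaussian processes (GPs) are trained by maximizing a lower bound on the log marginal likelihood. Titsias (2025) and Bui et al. (2025) tightened the standard bound by adding $N$ variational parameters and optimizing them in closed form. We give a simpler proof of their result. In suitable coordinates, the joint density of the model is the product of a constant, a probability density, and the exponential of some cross terms that average to zero. The constant gives the bound and the density is its unique maximizer. The proof needs no formula for a Gaussian KL divergence, no determinant or trace identity, and no differentiation. It also covers singular residual covariances and shows that the bound remains optimal in a larger, non-Gaussian family.

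## 1. Introduction

Gaussian processes (GPs) are priors over functions for which Bayesian regression has a closed form (Rasmussen & Williams, 2006). With $N$ observations, evaluating it takes $\mathcal O(N^3)$ time. The sparse variational GP (SVGP) of Titsias (2009) lowers this to $\mathcal O(NM^2)$ by building an evidence lower bound (ELBO) around $M\ll N$ inducing variables. Hensman et al. (2013) adapted it to minibatches.

Titsias (2025, Proposition 3.3), and concurrently Bui et al. (2025), found that a better bound is available at the same cost. They rescale the conditional covariance in the variational distribution using $N$ parameters. They then evaluate the ELBO term by term, solve for its maximizers, and substitute them back. The answer is simpler than the intermediate expressions, so it is natural to ask whether it can be obtained without evaluating the ELBO.

We show that it can. A single factorization of the joint density gives the validity of the bound, its optimality in the variational family, and the optimal parameters. The result belongs to the authors above, and our tools are familiar from mean-field inference. Our contribution is the proof.

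Section 2 sets up the problem, Section 3 gives the proof, Section 4 compares it with earlier arguments, and Section 5 concludes. Since the training objective is unchanged, we report no experiments.

## 2. Background

In GP regression, the function values at the $N$ training inputs have prior $\mathbf f\sim\mathcal N(\mathbf 0,\mathbf K_{\mathbf{ff}})$. The outputs have likelihood $p(\mathbf y|\mathbf f)=\mathcal N(\mathbf y|\mathbf f,\sigma^2\mathbf I)$ with $\sigma^2>0$. We fix $\mathbf y$ and seek lower bounds on $\log p(\mathbf y)$.

### 2.1. SVGP and Its Tighter Bound

The inducing variables $\mathbf u$ are $M$ further values of the GP, with prior $p(\mathbf u)=\mathcal N(\mathbf u|\mathbf 0,\mathbf K_{\mathbf{uu}})$ and $\mathbf K_{\mathbf{uu}}$ invertible. Write

$$
\mathbf A=\mathbf K_{\mathbf{fu}}\mathbf K_{\mathbf{uu}}^{-1},\qquad
\mathbf Q_{\mathbf{ff}}=\mathbf A\mathbf K_{\mathbf{uu}}\mathbf A^\top,\qquad
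\mathbf D=\mathbf K_{\mathbf{ff}}-\mathbf Q_{\mathbf{ff}},
$$

so that $p(\mathbf f|\mathbf u)=\mathcal N(\mathbf f|\mathbf{Au},\mathbf D)$. The residual covariance $\mathbf D$ is positive semidefinite. We denote its entries by $d_{ij}$ and its symmetric square root by $\mathbf R$.

The variational family of Titsias (2025) combines an arbitrary density $q(\mathbf u)$ with

$$
q(\mathbf f|\mathbf u)=\mathcal N(\mathbf f|\mathbf{Au},\mathbf{RVR}),\qquad
\mathbf V=\operatorname{diag}(v_1,\dots,v_N),\quad v_i>0,
$$

and the ELBO is

$$
\mathcal L=\mathbb E_q\log\frac{p(\mathbf y|\mathbf f)\,p(\mathbf f|\mathbf u)\,p(\mathbf u)}{q(\mathbf f|\mathbf u)\,q(\mathbf u)}.\tag{1}
$$

The standard collapsed bound, which corresponds to $\mathbf V=\mathbf I$, and the tighter one are

$$
\begin{aligned}
\mathcal F&=\log\mathcal N(\mathbf y|\mathbf 0,\mathbf Q_{\mathbf{ff}}+\sigma^2\mathbf I)-\frac12\sum_{i=1}^N\frac{d_{ii}}{\sigma^2},\\
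\mathcal F_{new}&=\log\mathcal N(\mathbf y|\mathbf 0,\mathbf Q_{\mathbf{ff}}+\sigma^2\mathbf I)-\frac12\sum_{i=1}^N\log\Big(1+\frac{d_{ii}}{\sigma^2}\Big).
\end{aligned}
$$

Both are built from the same Gaussian term and the same numbers $d_{ii}$, so they have the same cost. Two remarks show that every term of $\mathcal F_{new}$ is the logarithm of a normalizing constant.

**Remark 2.1.** In the linear model $\mathbf y=\mathbf{Au}+\text{noise}$, the outputs have covariance $\mathbf Q_{\mathbf{ff}}+\sigma^2\mathbf I$. If $q^*(\mathbf u)$ denotes the posterior in that model, Bayes' rule reads

$$
\mathcal N(\mathbf y|\mathbf{Au},\sigma^2\mathbf I)\,p(\mathbf u)=\mathcal N(\mathbf y|\mathbf 0,\mathbf Q_{\mathbf{ff}}+\sigma^2\mathbf I)\,q^*(\mathbf u).\tag{2}
$$

**Remark 2.2.** Put $v_i^*=(1+d_{ii}/\sigma^2)^{-1}$. For a scalar $w_i$, adding exponents gives

$$
e^{-d_{ii}w_i^2/(2\sigma^2)}\,\mathcal N(w_i|0,1)=\sqrt{v_i^*}\;\mathcal N(w_i|0,v_i^*).\tag{3}
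$$

## 3. Proposed Proof: A Single Factorization

The two remarks suggest looking for the left-hand sides of (2) and (3) inside the joint density. To expose them, we write

$$
\mathbf f=\mathbf{Au}+\mathbf{Rw},
$$

where $\mathbf w\in\mathbb R^N$ is independent of $\mathbf u$. The prior corresponds to $p(\mathbf w)=\prod_i\mathcal N(w_i|0,1)$. The variational distribution corresponds to $q(\mathbf u,\mathbf w)=q(\mathbf u)\prod_i\mathcal N(w_i|0,v_i)$. The Jacobians cancel in (1), leaving

$$
\mathcal L=\mathbb E_q\log\frac{p(\mathbf y|\mathbf f)\,p(\mathbf u)\,p(\mathbf w)}{q(\mathbf u,\mathbf w)}.\tag{4}
$$

If $\mathbf D$ is singular, the conditional densities in (1) do not exist and we take (4) as the definition; see Section 3.2. Let $q^*(\mathbf u,\mathbf w)=q^*(\mathbf u)\prod_i\mathcal N(w_i|0,v_i^*)$, which is a member of the family.

**Lemma 3.1.** *For all $\mathbf u$ and $\mathbf w$,*

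$$
p(\mathbf y|\mathbf f)\,p(\mathbf u)\,p(\mathbf w)=e^{\mathcal F_{new}}\,q^*(\mathbf u,\mathbf w)\,e^{C},
\qquad
C=\frac1{\sigma^2}\Big[(\mathbf y-\mathbf{Au})^\top\mathbf{Rw}-\sum_{i<j}d_{ij}w_iw_j\Big].\tag{5}
$$

*Proof.* Expanding the square $\|(\mathbf y-\mathbf{Au})-\mathbf{Rw}\|^2$ in the likelihood, with $\mathbf R^\top\mathbf R=\mathbf D$, gives

$$
p(\mathbf y|\mathbf f)=\mathcal N(\mathbf y|\mathbf{Au},\sigma^2\mathbf I)\;e^{C}\prod_i e^{-d_{ii}w_i^2/(2\sigma^2)}.
$$

Multiply by $p(\mathbf u)p(\mathbf w)$ and apply (2) and (3). Their constants multiply to $e^{\mathcal F_{new}}$. ∎

**Proposition 3.2** (Titsias, 2025; Bui et al., 2025). *The maximum of $\mathcal L$ over all densities $q(\mathbf u)$ and all $v_i>0$ is $\mathcal F_{new}$. It is attained exactly at $q(\mathbf u)=q^*(\mathbf u)$ and $v_i=v_i^*$. Moreover,*

$$
\log p(\mathbf y)\ \ge\ \mathcal F_{new}\ \ge\ \mathcal F,
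$$

*and the second inequality is strict unless $\mathbf K_{\mathbf{ff}}=\mathbf Q_{\mathbf{ff}}$, in which case all three quantities coincide.*

*Proof.* Under any $q$ in the family, the $w_i$ are independent and have mean zero given $\mathbf u$, so $\mathbb E_q[C|\mathbf u]=0$. Inserting (5) in (4) therefore gives

$$
\boxed{\ \mathcal L=\mathcal F_{new}-\mathrm{KL}[\,q(\mathbf u,\mathbf w)\,\|\,q^*(\mathbf u,\mathbf w)\,].\ }\tag{6}
$$

A KL divergence is nonnegative and vanishes only between equal distributions. This proves the claims about the maximum. Integrating (5) gives

$$
p(\mathbf y)=e^{\mathcal F_{new}}\,\mathbb E_{q^*}[e^{C}]\ \ge\ e^{\mathcal F_{new}}\,\mathbb E_{q^*}[1+C]=e^{\mathcal F_{new}}.\tag{7}
$$

Finally, $\log(1+a)<a$ for $a>0$, so $\mathcal F_{new}>\mathcal F$ unless every $d_{ii}$ is zero. In that case the positive semidefinite matrix $\mathbf D$ is zero, and both bounds equal $\log p(\mathbf y)$. ∎

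**Remark 3.3.** By (5), deleting the cross terms $C$ from the log joint density leaves a model whose exact log normalizer is $\mathcal F_{new}$ and whose exact posterior is $q^*$. No member of the variational family detects the deletion, because $C$ averages to zero under all of them. The slack in the bound is exactly $\log\mathbb E_{q^*}[e^C]$.

The rest of this section records consequences of the proof.

### 3.1. The Uncollapsed Bound

We never needed an explicit formula for $\mathcal L$. Writing out (6), as in Appendix A.1, provides one:

$$
\mathcal L=\mathbb E_{q(\mathbf u)}\log\frac{\mathcal N(\mathbf y|\mathbf{Au},\sigma^2\mathbf I)\,p(\mathbf u)}{q(\mathbf u)}
-\frac12\sum_{i=1}^N\Big\{v_i\Big(1+\frac{d_{ii}}{\sigma^2}\Big)-\log v_i-1\Big\}.\tag{8}
$$

This is the objective that Titsias (2025, Proposition 3.3) maximizes, so Proposition 3.2 contains that statement as written. At $v_i=v_i^*$, the expression in braces equals $\log(1+d_{ii}/\sigma^2)$. Leaving $q(\mathbf u)$ free then gives the bound used there for minibatch training.

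### 3.2. Singular Residual Covariance

The matrix $\mathbf D$ is singular whenever, for instance, an inducing input coincides with a training input. Equations (4) to (8) never invert $\mathbf D$ or $\mathbf R$, so they hold in this case without a limiting argument. The objective (8) is then the ELBO for $(\mathbf u,\mathbf w)$, which need not equal the ELBO for the induced law of $(\mathbf u,\mathbf f)$.

### 3.3. Non-Gaussian Conditionals

The only property of $q$ used in (6) is $\mathbb E_q[C|\mathbf u]=0$. It holds for any density $q(\mathbf u,\mathbf w)$ under which, given $\mathbf u$, the $w_i$ have mean zero, have finite variance, and are uncorrelated. Hence $q^*$ is still the unique maximizer in this larger class. Within it, neither a non-Gaussian shape for $q(\mathbf w|\mathbf u)$ nor variances $v_i$ that depend on $\mathbf u$ can improve on $\mathcal F_{new}$.

## 4. Related Work

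Titsias (2025) and Bui et al. (2025) give essentially the same proof, and Bui & Titsias (2025) extend it to block-diagonal $\mathbf V$. That proof is already elementary. Ours keeps its expansion of the square, Bayes' rule (2), nonnegativity of the KL divergence, and the final comparison with $\mathcal F$. The other steps change as follows.

| Step in the earlier proof | In this proof |
|---|---|
| Apply the multivariate Gaussian KL formula to $q(\mathbf f\vert\mathbf u)$ and $p(\mathbf f\vert\mathbf u)$ | Not needed |
| Cancel $\mathbf D^{-1}$ and $\det\mathbf D$ by trace and determinant identities | Not needed |
| Evaluate the expected log likelihood as a function of $\mathbf V$ | Only $\mathbb E_q[C\vert\mathbf u]=0$ is used |
| Optimize $q(\mathbf u)$, then optimize each $v_i$ by concavity and differentiation | One KL divergence handles both |
| Substitute the optimizers back | The value is the product of the constants in (2) and (3) |

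The inequality $\log p(\mathbf y)\ge\mathcal F_{new}$ can also be reached through matrix analysis. Following Artemev et al. (2021), one bounds the quadratic and determinant terms of $\log p(\mathbf y)$ separately. With $\mathbf B=\mathbf Q_{\mathbf{ff}}+\sigma^2\mathbf I$, one has $(\mathbf B+\mathbf D)^{-1}\preceq\mathbf B^{-1}$ and

$$
\frac{\det(\mathbf B+\mathbf D)}{\det\mathbf B}=\det(\mathbf I+\mathbf R\mathbf B^{-1}\mathbf R)\le\det(\mathbf I+\mathbf D/\sigma^2)\le\prod_i(1+d_{ii}/\sigma^2).
$$

The first inequality in this chain appears, for example, in Xun (2026). The second is Hadamard's inequality, which Bui & Titsias (2025) and Hoxha & Paulin (2026) use to order the collapsed bounds. This route is brief, but it rests on four matrix facts: monotonicity of the inverse, Sylvester's identity, monotonicity of the determinant, and Hadamard's inequality. It also does not identify the maximum of $\mathcal L$ or its maximizer. In (7), the scalar inequality $e^t\ge1+t$ is the only estimate.

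Each device we use has precedents. Shi et al. (2020) write $\mathbf f$ as $\mathbf{Au}$ plus an independent residual and interpret SVGP as a factorized approximation. Bui et al. (2025) note that their family fits that framework. Separating a Gram matrix into diagonal and off-diagonal parts, and absorbing the diagonal into the prior, is standard in mean-field analyses of linear regression (Mukherjee & Sen, 2021; Qiu, 2023). The form of $v_i^*$ reflects the textbook fact that a factorized approximation to a Gaussian keeps the diagonal of its precision (Bishop, 2006, Section 10.1.2). Step (7) is the Gibbs–Bogoliubov–Feynman argument of statistical mechanics (Feynman, 1972). To our knowledge, the factorization (5) and the identity (6) have not previously been used to prove the tighter bound.

## 5. Conclusions

We have derived the tighter collapsed bound and its optimizers from one factorization of the joint density. The same argument handles singular residual covariances, non-Gaussian conditionals, and the block-diagonal bound (Appendix A.3). It relies on the log likelihood being quadratic in $\mathbf f$, so it does not address the separate extension to non-Gaussian likelihoods in Titsias (2025). A possible direction for future work is to ask which other terms of $C$ can be moved into $q^*$ while keeping the normalizing constant cheap to compute.

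## A. Further details about the factorization

### A.1. Proof of Equation (8)

Both distributions in (6) are products, so the divergence splits into one term for $\mathbf u$ and one for each $w_i$. We pair each with the matching term of $\mathcal F_{new}$. By (2),

$$
\log\mathcal N(\mathbf y|\mathbf 0,\mathbf Q_{\mathbf{ff}}+\sigma^2\mathbf I)-\mathrm{KL}[q(\mathbf u)\|q^*(\mathbf u)]
$$

is the first term of (8). Since $\mathbb E_q[w_i^2]=v_i$, coordinate $i$ contributes

$$
\mathbb E_q\log\frac{\sqrt{v_i^*}\,\mathcal N(w_i|0,v_i^*)}{\mathcal N(w_i|0,v_i)}
=-\frac12\Big(\frac{v_i}{v_i^*}-\log v_i-1\Big).
$$

Summing over $i$ gives the second term.

### A.2. Integrability

No moment assumption on $q(\mathbf u)$ is needed. The expectations in (4) and (6) have the form $\mathbb E_q\log(g/q)$ with $g$ positive and integrable. Since $\max(\log t,0)\le t$, the positive part of each integrand is integrable. Both expectations therefore exist in $[-\infty,\infty)$ and may be computed by averaging over $\mathbf w$ first. That inner average removes $C$, so (6) holds even when both sides are $-\infty$.

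### A.3. The block-diagonal bound of Bui & Titsias (2025)

Partition the indices into blocks $b$, and let $\mathbf V$ be positive definite and block diagonal. In Lemma 3.1, keep in $C$ the linear term and only those pairs $i<j$ that lie in different blocks. Replace (3) by

$$
e^{-\mathbf w_b^\top\mathbf D_{bb}\mathbf w_b/(2\sigma^2)}\,\mathcal N(\mathbf w_b|\mathbf 0,\mathbf I)
=\sqrt{\det\mathbf V_b^*}\;\mathcal N(\mathbf w_b|\mathbf 0,\mathbf V_b^*),
\qquad \mathbf V_b^*=(\mathbf I+\mathbf D_{bb}/\sigma^2)^{-1}.
$$

The blocks are independent with mean zero under $q$, so again $\mathbb E_q[C|\mathbf u]=0$. Thus (6) and (7) hold with $q^*(\mathbf u,\mathbf w)=q^*(\mathbf u)\prod_b\mathcal N(\mathbf w_b|\mathbf 0,\mathbf V_b^*)$ and with $\mathcal F_{new}$ replaced by

$$
\log\mathcal N(\mathbf y|\mathbf 0,\mathbf Q_{\mathbf{ff}}+\sigma^2\mathbf I)-\frac12\sum_b\log\det(\mathbf I+\mathbf D_{bb}/\sigma^2).
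$$
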